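\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}
\title{Exact conditions for ordering extreme order statistics from dependent multiple-outlier scale models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We compare two multiple-outlier scale samples with two baseline distributions, arbitrary group sizes and smooth strict Archimedean generators. We find all group sizes and ordered scale parameters for which the hypotheses of Das and Kayal on the baselines and generators guarantee the usual stochastic order of the largest order statistics. For a common generator we prove the reversed hazard rate order on the same set. Log-concavity of the generator is replaced by a joint condition on the generator and the baselines that admits positive dependence. For one smooth baseline and a completely monotone generator, we show in three cases that this condition is necessary if weak supermajorization is to give the reversed hazard rate order in every sample size. For a baseline with unbounded support and finite moments of all orders, only independence can qualify. For a Pareto baseline, the Ali--Mikhail--Haq copula qualifies exactly when $\theta\le1/2$, and the Frank copula exactly when $\theta\le2$. We also treat the hazard rate order for nested parameters and the smallest order statistics.

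\section{Introduction}

The lifetime of a parallel system is the largest order statistic of its component lifetimes, and that of a series system is the smallest. In a multiple-outlier model the components form two homogeneous groups, and one asks how the extremes respond to a change in the parameters or the sizes of the groups.

For independent exponential components, \citet{DKR} derived the reversed hazard rate order of the maxima from majorization of the rates. \citet{KFK} and \citet{KT} carried this over to scale models. For nested parameters and equal group sizes, \citet{ZB} and \citet{Mas} showed in several independent models that the usual stochastic and hazard rate orders are equivalent. Unequal group sizes were studied by \citet{BT} and \citet{Tor17}.

Under Archimedean dependence, the usual stochastic order between samples of equal size was obtained from majorization-type conditions by \citet{LF}, \citet{LFL}, \citet{DKT}, \citet{Tor26} and \citet{AHO}. The last two papers place their hypothesis on the composition of the inverse generator with the marginal distribution, and we borrow this idea. Stronger orders for dependent multiple-outlier samples appear in \citet{NTA} and \citet{BKHB}. \citet{AKI} compared heterogeneous and homogeneous dependent exponential samples in the hazard rate order.

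Our starting point is \citet{DK}. Their first sample has generator $\psi_1$ and contains $n_k$ variables with distribution function $F_k(\lambda_kx)$, $k=1,2$. Their second has generator $\psi_2$ and contains $n_k^*$ variables with distribution function $F_k(\mu_kx)$. Let $\lambda_1\ge\lambda_2$, $\mu_1\ge\mu_2$, $n=n_1+n_2$ and $n^*=n_1^*+n_2^*$. For $n_1\le n_1^*\le n_2^*\le n_2$ and $n\ge n^*$, their main result is
\begin{equation}\label{old}
(\underbrace{\lambda_1,\dots,\lambda_1}_{n_1^*},\underbrace{\lambda_2,\dots,\lambda_2}_{n_2^*})\succeq^w
(\underbrace{\mu_1,\dots,\mu_1}_{n_1^*},\underbrace{\mu_2,\dots,\mu_2}_{n_2^*})
\Rightarrow Y_{n^*:n^*}\le_{st}[\le_{rh}]\,X_{n:n}.
\end{equation}
The usual stochastic order (their Theorem 3.3) requires that $\psi_2^{-1}\circ\psi_1$ be super-additive and one generator log-convex. It also requires that the baseline reversed hazard rates satisfy $\tilde r_1\le\tilde r_2$, with one of them decreasing. The reversed hazard rate order (their Theorem 3.6) requires, among other things, a single baseline and a common log-concave generator. The only log-concave generator that defines a copula in every dimension is that of independence.

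We improve both parts of \eqref{old}, for strict and twice continuously differentiable generators. All the requirements on sizes and parameters can be replaced by
\begin{equation}\label{new}
\begin{gathered}
n_2\ge n_2^*,\qquad n\ge n^*,\qquad \lambda_2\le\mu_2,\\
n_2\lambda_2+(n^*-n_2)\max\{\lambda_1,\mu_1\}\le n_1^*\mu_1+n_2^*\mu_2 .
\end{gathered}
\end{equation}
If \eqref{new} fails, the usual stochastic order fails for some admissible pair of baselines. Condition \eqref{new} is the member $(C_1)$ of a family $(C_p)$, each member of which is exact for a corresponding class of baselines (Theorem \ref{st}).

Theorem \ref{rh} proves the reversed hazard rate order under $(C_p)$, with two baselines and without log-concavity. Its hypothesis links the common generator to the baselines. Theorem \ref{char} shows that, for one baseline, this hypothesis is necessary for the result to hold for all scale vectors of all lengths in three cases: a log-convex class of models, a class of generators containing those of Clayton and Gumbel, and light-tailed baselines. In the last case dependence is ruled out altogether. Theorem \ref{hr} supplies the hazard rate order as a substitute, for nested parameters and under log-concavity assumptions.

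Section 2 contains definitions and lemmas. The largest order statistics are treated in Subsection 3.1 and the smallest in Subsection 3.2. Section 4 records what remains open. Monotonicity is always meant in the weak sense.

\section{Basic notions}

For a positive random variable $X$, write $F_X$, $\bar F_X$, $r_X$ and $\tilde r_X$ for its distribution function, survival function, hazard rate and reversed hazard rate.

\begin{definition}
We write $Y\le_{st}X$ if $F_X\le F_Y$, $Y\le_{rh}X$ if $F_X/F_Y$ is increasing, and $Y\le_{hr}X$ if $\bar F_X/\bar F_Y$ is increasing. For vectors of equal length, $\boldsymbol\lambda\succeq^w\boldsymbol\mu$ means that, for each $l$, the sum of the $l$ smallest coordinates of $\boldsymbol\lambda$ is at most the corresponding sum for $\boldsymbol\mu$.
\end{definition}

Each of $\le_{rh}$ and $\le_{hr}$ implies $\le_{st}$. If $\boldsymbol\lambda\succeq^w\boldsymbol\mu$, then $\sum w(\lambda_i)\ge\sum w(\mu_i)$ for every decreasing convex $w$ \citep[Proposition 4.B.2]{MOA}.

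An Archimedean copula has the form $\psi(\sum_i\phi(u_i))$, where $\phi=\psi^{-1}$ and the generator $\psi$ is continuous, convex and decreasing, with $\psi(0)=1$ and $\psi(\infty)=0$. Throughout, generators are strict, that is $\psi>0$, and twice continuously differentiable on $(0,\infty)$. A generator defines a copula in every dimension if and only if it is completely monotone \citep[see][]{MN}. It is then a Laplace transform, and hence log-convex. Put
\[
A(s)=-\frac{\psi'(s)}{\psi(s)},\qquad a(s)=-\frac{sA'(s)}{A(s)} .
\]
Thus $\psi$ is log-concave if and only if $a\le0$, and log-convex if and only if $a\ge0$.

The first lemma is Lemma A.1 of \citet{LF}. It holds for any number of terms, as one sees by applying $\phi_2$ to both sides.

\begin{lemma}\label{super}
If $\phi_2\circ\psi_1$ is super-additive, then $\psi_1(\sum_i\phi_1(u_i))\le\psi_2(\sum_i\phi_2(u_i))$ for all $u_i\in(0,1]$.
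\end{lemma}

Now fix positive integers $n_1,n_2,n_1^*,n_2^*$ and numbers $\lambda_1\ge\lambda_2>0$, $\mu_1\ge\mu_2>0$. Set
\[
\bar\lambda=\max\{\lambda_1,\mu_1\},\qquad m=\min\{n_1,\,n^*-n_2\}.
\]
The integer $m$ may be negative.

\begin{definition}
For real $p$, condition $(C_p)$ holds if $n_2\ge n_2^*$, $\lambda_2\le\mu_2$ and
\[
\begin{cases}
n\ge n^*\ \text{ and }\ n_2\lambda_2^p+m\bar\lambda^p\le n_1^*\mu_1^p+n_2^*\mu_2^p, & p>0,\\
n\ge n^*\ \text{ and }\ \lambda_2^{n_2}\bar\lambda^{m}\le\mu_1^{n_1^*}\mu_2^{n_2^*}, & p=0,\\
n_2\lambda_2^p+m\bar\lambda^p\ge n_1^*\mu_1^p+n_2^*\mu_2^p, & p<0.
\end{cases}
\]
\end{definition}

\begin{definition}
Let $J=(x_0,\infty)$ with $x_0\ge0$. A pair $(w_1,w_2)$ of finite functions on $J$ belongs to $\mathcal K_p$ if
\[
w_k(x)=\int_x^\infty\gamma_k(u)u^{p-1}\,du,\qquad k=1,2,
\]
where $0\le\gamma_1\le q\le\gamma_2$ for some decreasing function $q$.
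\end{definition}

The next lemma adapts the classical partial-integral proof of majorization inequalities to two different functions.

\begin{lemma}\label{cone}
\textup{(i)} If $(C_p)$ holds, $(w_1,w_2)\in\mathcal K_p$ and $\lambda_2x\in J$, then
\begin{equation}\label{ineq}
n_1w_1(\lambda_1x)+n_2w_2(\lambda_2x)\ge n_1^*w_1(\mu_1x)+n_2^*w_2(\mu_2x).
\end{equation}
\textup{(ii)} If $(C_p)$ fails, then \eqref{ineq} fails at $x=1$ for some pair in $\mathcal K_p$ with $J=(0,\infty)$. The pair can be chosen so that $\gamma_1$ or $\gamma_2$ is decreasing, $w_k>0$, $w_k(0+)=\infty$ and $w_k(x)=O(1/x)$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Define
\begin{gather*}
D_k(u)=n_k1_{\{u\ge\lambda_k\}}-n_k^*1_{\{u\ge\mu_k\}},\\
E=D_2+\min\{D_1,0\},\qquad \Phi(t)=\int_0^tE(u)u^{p-1}\,du .
\end{gather*}
We first show that $(C_p)$ holds if and only if $D_2\ge0$ and $\Phi\ge0$.

The inequality $D_2\ge0$ means that $n_2\ge n_2^*$ and $\lambda_2\le\mu_2$. Assume it. Then $E\ge0$ on $(0,\mu_1)$, $E=n_2-n^*$ on $[\mu_1,\bar\lambda)$, and $E=n_2-n^*+\min\{n_1,n_1^*\}$ on $[\bar\lambda,\infty)$. Hence $\Phi\ge0$ if and only if $\Phi(\bar\lambda)\ge0$ and $\Phi(\infty)\ge0$. With $B(u)=u^p/p$ for $p\ne0$ and $B(u)=\log u$ for $p=0$,
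\[
\Phi(\bar\lambda)=n_1^*B(\mu_1)+n_2^*B(\mu_2)-n_2B(\lambda_2)-(n^*-n_2)B(\bar\lambda).
\]
Let $p\ge0$ and $\Phi(\bar\lambda)\ge0$. Then $\Phi(\infty)\ge0$ if and only if the last value of $E$ is nonnegative, that is, $n\ge n^*$. In that case $m=n^*-n_2$. For $p<0$, the value $\Phi(\infty)$ is given by the same formula with $\min\{n_1,n_1^*\}$ in place of $n^*-n_2$. The smaller of these two coefficients is $m$, since $n^*-n_2\le n_1^*$. The equivalence follows.

The left side of \eqref{ineq} minus the right side equals
\begin{equation}\label{diff}
x^p\int_{\min\{\lambda_2,\mu_2\}}^\infty\{D_1(u)\gamma_1(xu)+D_2(u)\gamma_2(xu)\}\,u^{p-1}\,du .
\end{equation}

(i) Since $D_2\ge0$, the integral in \eqref{diff} is at least
\[
\int_{\lambda_2}^\infty E(u)q(xu)u^{p-1}\,du=\int_0^\infty\Phi(t_y)\,dy\ge0 .
\]
Here $t_y$ is the right endpoint of the interval $\{u\ge\lambda_2:q(xu)>y\}$, and $t_y=\lambda_2$ if that interval is empty. Fubini's theorem applies because $E$ is bounded and $q\le\gamma_2$.

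(ii) If $D_2<0$ on a compact interval $I$ of positive length, take $\gamma_1=0$ and $\gamma_2=1_I$. Otherwise $\Phi(t)<0$ for some finite $t$, and we take $\gamma_2=1_{(0,t)}$ and $\gamma_1=\gamma_21_{\{D_1<0\}}$. In both cases \eqref{diff} is negative at $x=1$. It stays negative when $\varepsilon u^{-|p|-1}$, with $\varepsilon>0$ small, is added to both functions. The resulting pair has the stated properties.
\end{proof}

The last lemma will take the place of log-concavity of the generator.

\begin{lemma}\label{bern}
Let $c\ge0$, $0<S_0\le S_1$ and $T_0>0$. Suppose that
\[
T_1-cS_1\ge T_0-cS_0\ge0,\qquad a(s)T_0\le cS_0\quad\text{for all }s\ge S_0 .
\]
Then $A(S_1)T_1\ge A(S_0)T_0$.
\end{lemma}

\begin{proof}
Put $\beta=cS_0/T_0\in[0,1]$ and $z=S_1/S_0\ge1$. Integrating $a(s)/s\le\beta/s$ over $[S_0,S_1]$ gives $A(S_1)\ge A(S_0)z^{-\beta}$. By Bernoulli's inequality, $T_1\ge T_0\{1+\beta(z-1)\}\ge T_0z^\beta$. Multiplying the two bounds proves the lemma.
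\end{proof}

\section{Main Results}

\subsection{Orderings between the largest order statistics}

\begin{assumption}\label{A1}
The variables $X_1,\dots,X_n$ have an Archimedean copula with generator $\psi_1$, and $n_k\ge1$ of them have distribution function $F_k(\lambda_kx)$, $k=1,2$. The variables $Y_1,\dots,Y_{n^*}$ have an Archimedean copula with generator $\psi_2$, and $n_k^*\ge1$ of them have distribution function $F_k(\mu_kx)$. Here $n=n_1+n_2$, $n^*=n_1^*+n_2^*$, $\lambda_1\ge\lambda_2$ and $\mu_1\ge\mu_2$. The baselines are absolutely continuous distributions on $(0,\infty)$, and $F_1>0$ on $J=\{x:F_2(x)>0\}$.
\end{assumption}

Conditions on the baselines are imposed on $J$ only. Given a generator $\psi$, define
\[
h_k(x)=\phi(F_k(x)),\qquad g_k(x)=-xh_k'(x).
\]
Then $h_k(x)=\int_x^\infty g_k(u)\,du/u$. So $(h_1,h_2)\in\mathcal K_p$ means that $x^{-p}g_1\le q\le x^{-p}g_2$ almost everywhere for some decreasing $q$. Write
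\[
S_X(x)=\sum_{k=1}^2n_kh_k(\lambda_kx),\qquad T_X(x)=\sum_{k=1}^2n_kg_k(\lambda_kx),
\]
and define $S_Y$ and $T_Y$ in the same way from $n_k^*$ and $\mu_k$. We begin with the usual stochastic order.

\begin{theorem}\label{st}
Under Assumption \ref{A1}, let $\phi_2\circ\psi_1$ be super-additive, and let $(h_1,h_2)\in\mathcal K_p$ for $\psi=\psi_1$ or for $\psi=\psi_2$. Then
\[
(C_p)\ \Rightarrow\ Y_{n^*:n^*}\le_{st}X_{n:n}.
\]
If $(C_p)$ fails, then for every common generator $\psi$ there are baselines with $(h_1,h_2)\in\mathcal K_p$ for which the conclusion is false.
\end{theorem}

\begin{proof}
If $\lambda_2x\notin J$, then $F_{X_{n:n}}(x)=0$. Otherwise Lemmas \ref{super} and \ref{cone}(i) give
\[
F_{X_{n:n}}(x)\le\psi(S_X(x))\le\psi(S_Y(x))\le F_{Y_{n^*:n^*}}(x),
\]
where one of the outer inequalities is an equality. For the converse, take the pair from Lemma \ref{cone}(ii) and set $F_k=\psi\circ w_k$. Then $S_X(1)<S_Y(1)$.
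\end{proof}

\begin{corollary}\label{corst}
Under Assumption \ref{A1}, let $\phi_2\circ\psi_1$ be super-additive and let $\psi_1$ or $\psi_2$ be log-convex. Suppose that $\tilde r_1\le\tilde r_2$ and that $x^{1-p}\tilde r_k(x)$ is decreasing for $k=1$ or for $k=2$. Then $(C_p)$ implies $Y_{n^*:n^*}\le_{st}X_{n:n}$. If $(C_p)$ fails, the conclusion is false for some samples of independent variables satisfying these hypotheses.
\end{corollary}

\begin{proof}
Let $\psi$ be the log-convex generator. Then $\omega(u)=-u\phi'(u)=1/A(\phi(u))$ is decreasing, and
\[
x^{-p}g_k(x)=x^{1-p}\tilde r_k(x)\,\omega(F_k(x)).
\]
From $\tilde r_1\le\tilde r_2$ we get $F_1\ge F_2$, and hence $g_1\le g_2$. One of the functions $x^{-p}g_k$ is decreasing, and it serves as $q$. For the converse take $\psi(s)=e^{-s}$ in the preceding proof, so that $x^{1-p}\tilde r_k=\gamma_k$.
\end{proof}

For $p=1$ these are the hypotheses that Theorem 3.3 of \citet{DK} places on the generators and baselines. Their conditions on sizes and parameters imply $(C_1)$. Indeed, they give $n_2\ge n_2^*$, $n\ge n^*$, $\lambda_2\le\mu_2$ and
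\[
n_2\lambda_2+(n^*-n_2)\bar\lambda\le n_2^*\lambda_2+n_1^*\bar\lambda\le n_2^*\mu_2+n_1^*\mu_1 .
\]

\begin{example}\label{ex1}
Let $F_1(x)=1-e^{-x}$, $F_2=F_1^2$, $(n_1,n_2)=(2,3)$, $(n_1^*,n_2^*)=(2,2)$, $(\mu_1,\mu_2)=(4,1)$ and $\lambda_2=1$. Take a common log-convex generator. Then \eqref{old} covers $\lambda_1\le4$, while $(C_1)$ covers $\lambda_1\le7$. As $x\tilde r_1(x)$ is decreasing, $(C_0)$ also applies, and it covers $\lambda_1\le16$. For the Clayton generator $\psi(s)=(1+s)^{-1/\theta}$,
\begin{equation}\label{clay}
-\frac{xg_1'(x)}{g_1(x)}=\frac{1+\theta}{2}\,x\coth\frac x2+\frac{1-\theta}{2}\,x-1 .
\end{equation}
When $\theta\le1$, this increases from the value $\theta$, so Theorem \ref{st} applies with $p=-\theta$. For $\theta=1/2$ it gives $Y_{4:4}\le_{st}X_{5:5}$ for every $\lambda_1\ge1$.
\end{example}

We turn to the reversed hazard rate order. The constant $c$ below measures how far the generator may depart from log-concavity, which is the case $c=0$ of \eqref{R}.

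\begin{theorem}\label{rh}
Under Assumption \ref{A1}, let $\psi_1=\psi_2=\psi$ and $F_1,F_2<1$. Suppose that, for some $c\ge0$,
\begin{equation}\label{R}
a(s)g_k(x)\le c\,h_k(x)\quad\text{whenever }s\ge h_k(x),\qquad k=1,2,
\end{equation}
and that $(h_1,h_2)$ and $(g_1-ch_1,\,g_2-ch_2)$ belong to $\mathcal K_p$. Then
\[
(C_p)\ \Rightarrow\ Y_{n^*:n^*}\le_{rh}X_{n:n}.
\]
If $(C_p)$ fails, the conclusion is false for some samples of independent variables satisfying these hypotheses with $c=0$.
\end{theorem}

\begin{proof}
Each $g_k=(g_k-ch_k)+ch_k$ is continuous and decreasing. It is positive because $h_k>0$. Since $F_{X_{n:n}}(x)=0$ for $\lambda_2x\notin J$, it is enough to compare the reversed hazard rates when $\lambda_2x\in J$. There
\begin{equation}\label{rate}
x\tilde r_{X_{n:n}}(x)=A(S_X)T_X,\qquad x\tilde r_{Y_{n^*:n^*}}(x)=A(S_Y)T_Y .
\end{equation}
Lemma \ref{cone}(i), applied to the two pairs, gives
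\[
S_X\ge S_Y,\qquad T_X-cS_X\ge T_Y-cS_Y\ge0 .
\]
If $s\ge S_Y$, then $s\ge h_k(\mu_kx)$ for both $k$. Summing \eqref{R} over the second sample therefore gives $a(s)T_Y\le cS_Y$. Lemma \ref{bern} now yields $A(S_X)T_X\ge A(S_Y)T_Y$.

For the converse, take $(w_1,w_2)$ from Lemma \ref{cone}(ii). Put $\psi(s)=e^{-s}$, $h_k(x)=\int_1^\infty w_k(xv)\,dv/v$ and $F_k=e^{-h_k}$, so that $g_k=w_k$. The pair $(h_1,h_2)$ lies in $\mathcal K_p$, because the map $\gamma\mapsto\int_1^\infty\gamma(\cdot\,v)v^{p-1}\,dv$ preserves order and monotonicity. Finally $A\equiv1$ and $T_X(1)<T_Y(1)$.
\end{proof}

The following special case has the hypotheses that Theorem 3.6 of \citet{DK} places on the generator and the baseline.

\begin{corollary}
Under Assumption \ref{A1}, let $\psi_1=\psi_2=\psi$ be log-concave, and let $U=-(1-\psi)/\psi'$ and $UU'$ be increasing. Let $F_1=F_2$ have a decreasing hazard rate $r$, with $xr(x)$ decreasing and convex. Then $(C_1)$ implies $Y_{n^*:n^*}\le_{rh}X_{n:n}$.
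\end{corollary}

\begin{proof}
Dropping the index $k$, we have $g=xr\,U(h)$ and $h'=-r\,U(h)$. Hence
\[
-g'=-(xr)'\,U(h)+xr\cdot r\cdot(UU')(h),
\]
and every factor on the right is nonnegative and decreasing in $x$. So $g$ is decreasing and convex, and it vanishes at infinity because $h$ is finite. Theorem \ref{rh} applies with $c=0$ and $p=1$.
\end{proof}

We next ask whether the hypotheses of Theorem \ref{rh} on the generator and the baseline are needed. For this purpose we take one baseline and allow arbitrary scale vectors.

\begin{assumption}\label{A2}
The generator $\psi$ is completely monotone. The absolutely continuous baseline $F$ has a positive, continuously differentiable density on $J=\{x:F(x)>0\}$, and $h=\phi\circ F$, $g=-xh'$. Both $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ have the copula generated by $\psi$, with $X_i\sim F(\lambda_ix)$ and $Y_i\sim F(\mu_ix)$.
\end{assumption}

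\begin{theorem}\label{char}
Under Assumption \ref{A2}, consider the following statements.
\begin{itemize}
\item[\textup{(P)}] For all $n\ge2$ and $\boldsymbol\lambda,\boldsymbol\mu\in(0,\infty)^n$, $\boldsymbol\lambda\succeq^w\boldsymbol\mu$ implies $Y_{n:n}\le_{rh}X_{n:n}$.
\item[\textup{(Q)}] For some $c\ge0$, condition \eqref{R} holds for $g$ and $h$, and $g-ch$ is decreasing and convex.
\end{itemize}
Then \textup{(Q)} implies \textup{(P)}. In each of the following cases the two are equivalent.
\begin{itemize}
\item[\textup{(i)}] Let $\log g(e^t)$ be convex in $t$, and put $\alpha=-\lim_{x\to\infty}xg'(x)/g(x)$. Then \textup{(P)} holds if and only if
\begin{equation}\label{crit}
-x^\alpha F(x)\,\phi'(F(x))\ \text{ is increasing on }J .
\end{equation}
When it does, Theorem \ref{rh} applies with $F_1=F_2=F$, $c=\alpha$ and $p=-\alpha$.
\item[\textup{(ii)}] Let $a(s)\to a_\infty\in(0,\infty)$ as $s\to\infty$, with $a\le a_\infty$. Then \textup{(P)} holds if and only if $\kappa=\sup_Jg/h$ is finite and $g-a_\infty\kappa h$ is decreasing and convex.
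\item[\textup{(iii)}] Let $F$ have finite moments of all orders. Then \textup{(P)} holds if and only if $\psi$ generates the independence copula and $x\tilde r(x)$ is decreasing and convex.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (Q). The function $g-ch$ is decreasing and is bounded below by $-ch$, which tends to zero at infinity. So it is nonnegative. Also $g$ is decreasing, and therefore $h$ is convex. If $\boldsymbol\lambda\succeq^w\boldsymbol\mu$ and $x\min_i\lambda_i\in J$, then $\sum w(\lambda_ix)\ge\sum w(\mu_ix)$ for $w=h$ and for $w=g-ch$. Statement (P) follows from \eqref{rate} and Lemma \ref{bern}, exactly as in Theorem \ref{rh}.

We now derive local consequences of (P). For $\boldsymbol z\in J^n$ put
\[
S=\sum_ih(z_i),\qquad T=\sum_ig(z_i),\qquad \sigma(\boldsymbol z)=a(S)\,T/S .
\]
The function $R(\boldsymbol z)=A(S)T$ is the reversed hazard rate at time $1$ of the maximum with scale vector $\boldsymbol z$, and
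\[
\partial R/\partial z_i=A(S)\{g'(z_i)-\sigma(\boldsymbol z)h'(z_i)\}.
\]
Under (P), the function $R$ is decreasing and Schur-convex. With $b(x)=-xg'(x)/g(x)$, this gives
\begin{gather}
\sigma(\boldsymbol z)\le b(z_i)\quad\text{for all }i,\label{loc1}\\
g'(z_i)-\sigma(\boldsymbol z)h'(z_i)\le g'(z_j)-\sigma(\boldsymbol z)h'(z_j)\le0\quad\text{if }z_i<z_j.\label{loc2}
\end{gather}

\emph{Case} (i). Here $b$ decreases to $\alpha$. Since $h$ is finite, $\alpha\ge0$ and $g(\infty)=0$. We have $-F\phi'(F)=1/A(h)$ and $x\,\{\log A(h(x))\}'=a(h)g/h$. So \eqref{crit} is equivalent to
\begin{equation}\label{crit2}
a(h(x))\,g(x)/h(x)\le\alpha,\qquad x\in J .
\end{equation}
If (P) holds, then \eqref{loc1} gives $\sigma(x,y)\le b(y)$. Letting $y\to\infty$ yields \eqref{crit2}.

Conversely, assume \eqref{crit2}. The ratio
\[
\frac{h(x)}{g(x)}=\int_1^\infty\frac{g(xv)}{g(x)}\,\frac{dv}v
\]
is increasing, by the convexity of $\log g(e^t)$. Every $s\ge h(x)$ equals $h(x')$ for some $x'\le x$ in $J$. As $a\ge0$, we obtain
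\[
a(s)g(x)/h(x)\le a(h(x'))g(x')/h(x')\le\alpha,
\]
which is \eqref{R} with $c=\alpha$. Moreover, both $x^\alpha g$ and
\[
-x^{1+\alpha}(g-\alpha h)'=x^\alpha g\cdot(b-\alpha)
\]
are nonnegative and decreasing. This proves (Q). It also shows that $(h,h)$ and $(g-\alpha h,g-\alpha h)$ belong to $\mathcal K_{-\alpha}$.

\emph{Case} (ii). The stated condition gives (Q) with $c=a_\infty\kappa$. Conversely, assume (P), take $\boldsymbol z=(x,x',y,\dots,y)$ and let $n\to\infty$. Then $\sigma(\boldsymbol z)\to a_\infty g(y)/h(y)$. By \eqref{loc1}, this limit is at most $b(x)$ for every $y$, so $\kappa<\infty$. By \eqref{loc2}, the function $g-a_\infty\{g(y)/h(y)\}h$ is decreasing and convex. Now let $g(y)/h(y)$ tend to $\kappa$.

\emph{Case} (iii). The stated condition gives (Q) with $c=0$. Conversely, assume (P). Convexity of $\phi$ gives $h=O(\bar F)$ at infinity, so $h$ decays faster than every power of $x$. If $g/h\le K$ near infinity, then $x^Kh(x)$ would be eventually increasing, which is impossible. Hence there are $y_j\to\infty$ with $g(y_j)/h(y_j)\to\infty$.

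Suppose that $a(s_0)>0$ for some $s_0$, and fix $x$ with $h(x)<s_0$. Let $\boldsymbol z_j$ consist of $x$ and of $\lfloor(s_0-h(x))/h(y_j)\rfloor$ copies of $y_j$. Along this sequence $S\to s_0$ and $T\to\infty$. So $\sigma(\boldsymbol z_j)\to\infty$, which contradicts $\sigma(\boldsymbol z_j)\le b(x)$. Thus $a\le0$. Since $\psi$ is log-convex, $a\equiv0$, and $\psi$ is an exponential function. Then $\sigma\equiv0$, the function $g$ is a multiple of $x\tilde r(x)$, and \eqref{loc2} completes the proof.
\end{proof}

The sufficiency in (iii) is the known result for independent variables \citep{KFK,KT}. The necessity shows that (P) fails for exponential, gamma, Weibull and lognormal baselines under every other completely monotone generator. Heavy tails behave differently.

\begin{example}\label{pareto}
Take the Pareto baseline $F(x)=1-x^{-\alpha}$, $x>1$, which is also the baseline of Example 3.2 in \citet{DK}. Put $y=x^{-\alpha}$. Condition \eqref{crit} says that $-u\phi'(u)/(1-u)$ is increasing on $(0,1)$.

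For the Ali--Mikhail--Haq copula with $0\le\theta<1$, we have $-u\phi'(u)=(1-\theta)/(1-\theta+\theta u)$ and $g=\alpha\sum_{j\ge1}(1-\theta^j)y^j$. Sums of log-convex functions are log-convex, so case (i) applies. The product $(1-u)(1-\theta+\theta u)$ is decreasing exactly when $\theta\le1/2$. Hence (P) holds if and only if $\theta\le1/2$.

For the Frank copula with $\theta>0$, we have $-\phi'(u)=\theta/(e^{\theta u}-1)$ and $g=\alpha\theta y\sum_{j\ge1}e^{-j\theta}e^{j\theta y}$, so case (i) applies again. The logarithmic derivative of $-u\phi'(u)/(1-u)$ is
\[
\frac1{1-u}-\frac\theta2-\frac\theta2\Big(\coth\frac{\theta u}2-\frac2{\theta u}\Big).
\]
It tends to $1-\theta/2$ as $u\to0$. Since $\coth z-1/z\le z/3$, it is at least $1+u-\theta/2-\theta^2u/12$. Hence (P) holds if and only if $\theta\le2$.
\end{example}

\begin{example}
The Clayton generator has $a(s)=s/(1+s)$, so case (ii) applies with $a_\infty=1$. The function $g-\kappa h$ is nonpositive by the definition of $\kappa$, and it is nonnegative if it is decreasing. Thus (P) holds if and only if $g=\kappa h$, that is, $F(x)=(1+dx^{-\kappa})^{-1/\theta}$ for some $d,\kappa>0$.

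The Gumbel generator $\psi(s)=\exp(-s^{1/\theta})$, $\theta>1$, has $a\equiv1-1/\theta$ and leaves more room. Let $c=(1-1/\theta)\kappa\le\beta\le\kappa$, $F_1(x)=\psi(x^{-\beta})$ and $F_2(x)=\psi(x^{-\beta}+x^{-\kappa})$. Then $g_k\le\kappa h_k$, and Theorem \ref{rh} applies to these two baselines with $p=-\beta$.
\end{example}

For light tails, the usual stochastic order can often be strengthened to the hazard rate order instead. The next theorem is a dependent, two-baseline analogue of the equivalences of \citet{ZB} and \citet{Mas}. Conditions on the generator of the kind used here go back to \citet{LF}.

\begin{theorem}\label{hr}
Under Assumption \ref{A1}, let $\psi_1=\psi_2=\psi$, with $\xi(s)=-s\psi'(s)/(1-\psi(s))$ decreasing. Let $g_1,g_2$ be positive on $J=(0,\infty)$. Suppose that $\log g_2(e^t)$ is concave, with limiting slope $p$ at $-\infty$, and that $g_1/g_2$ is decreasing, with limit $\rho\le1$ at $0$. If $\lambda_2\le\mu_2\le\mu_1\le\lambda_1$, $n\ge n^*$ and $n_2/n\ge n_2^*/n^*$, then
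\begin{equation}\label{thr}
n_2\int_{\lambda_2}^{\mu_2}u^{p-1}\,du\ge\rho\,n_1\int_{\mu_1}^{\lambda_1}u^{p-1}\,du
\end{equation}
implies $Y_{n^*:n^*}\le_{hr}X_{n:n}$. If moreover $(n_1,n_2)=(n_1^*,n_2^*)$, then \eqref{thr}, $Y_{n:n}\le_{hr}X_{n:n}$ and $Y_{n:n}\le_{st}X_{n:n}$ are equivalent.
\end{theorem}

\begin{proof}
Since $h_2(0+)=\infty$, we have $p\le0$. Put $L_k(x,u)=g_k(xu)/g_2(x\mu_2)$. For $u\le\mu_2$, the function $L_2$ is increasing in $x$. For $u\ge\mu_2$, both $L_1$ and $L_2$ are decreasing in $x$. As $x\to0$, $L_2\to(u/\mu_2)^p$ and $L_1\to\rho(u/\mu_2)^p$.

Let $S_Z(x)=n_1h_1(\mu_1x)+n_2h_2(\mu_2x)$. Then
\[
\frac{S_X(x)-S_Z(x)}{g_2(x\mu_2)}=n_2\int_{\lambda_2}^{\mu_2}L_2(x,u)\frac{du}u-n_1\int_{\mu_1}^{\lambda_1}L_1(x,u)\frac{du}u
\]
is increasing in $x$, and its limit at $0$ is nonnegative exactly when \eqref{thr} holds. So \eqref{thr} is equivalent to $S_X\ge S_Z$. For equal group sizes, this is the usual stochastic order.

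Assume \eqref{thr}. The function $S_Z(x)/g_2(x\mu_2)=\sum_kn_k\int_{\mu_k}^\infty L_k(x,u)\,du/u$ is decreasing. Hence $S_X/S_Z$ is increasing and at least $1$.

Next, $\eta(x)=h_1(\mu_1x)/h_2(\mu_2x)$ is the average of $L_1(v,\mu_1)$ over $v>x$ with weight $g_2(v\mu_2)\,dv/v$. So $\eta$ is decreasing and $\eta\le1$. The ratio $S_Z/S_Y=(n_1\eta+n_2)/(n_1^*\eta+n_2^*)$ decreases in $\eta$, because $n_1n_2^*\le n_2n_1^*$. It is therefore increasing in $x$ and at least $n/n^*\ge1$.

Thus $S_X/S_Y$ is increasing and at least $1$. Finally,
\[
\log\frac{1-\psi(S_X)}{1-\psi(S_Y)}=\int_0^{\log(S_X/S_Y)}\xi(S_Ye^y)\,dy ,
\]
and both the upper limit and the positive integrand increase with $x$.
\end{proof}

\begin{example}\label{ex4}
Let $F_1=F_2$ be standard exponential, with equal group sizes and $\lambda_2\le\mu_2\le\mu_1\le\lambda_1$. For the Clayton generator, $\xi=(1-e^{-y})/\{\theta(e^{y/\theta}-1)\}$ with $y=\log(1+s)$, and this is decreasing. If $\theta\le1$, then \eqref{clay} gives the required concavity, with $p=-\theta$. So each of the two orders holds if and only if
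\[
\Lambda:=n_1\lambda_1^{-\theta}+n_2\lambda_2^{-\theta}\ \ge\ M:=n_1\mu_1^{-\theta}+n_2\mu_2^{-\theta}.
\]
\end{example}

The reversed hazard rate order cannot be added to this equivalence.

\begin{counterexample}
In Example \ref{ex4}, let $\theta<1$ and $\Lambda>M$. As $x\to0$,
\[
\Big(\frac{F_{Y_{n:n}}(x)}{F_{X_{n:n}}(x)}\Big)^\theta=\frac{\Lambda-(n-1)x^\theta+O(x)}{M-(n-1)x^\theta+O(x)} .
\]
For small $x$ this exceeds its limit $\Lambda/M$, so $F_{X_{n:n}}/F_{Y_{n:n}}$ is not increasing.
\end{counterexample}

\subsection{Orderings between the smallest order statistics}

Because $p$ is arbitrary above, results for minima follow by taking reciprocals.

\begin{assumption}\label{A3}
The samples are as in Assumption \ref{A1}, with three changes. The generators are those of the survival copulas. The parameters satisfy $\lambda_1\le\lambda_2$ and $\mu_1\le\mu_2$. Conditions on the baselines are imposed on $\{x>0:\bar F_2(x)>0\}$, where $\bar F_1$ is assumed positive.
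\end{assumption}

\begin{theorem}\label{min}
Let Assumption \ref{A3} hold.
\begin{itemize}
\item[\textup{(i)}] Let $\phi_2\circ\psi_1$ be super-additive and let $\psi_1$ or $\psi_2$ be log-convex. Suppose that $r_1\le r_2$ and that $r_1$ or $r_2$ is increasing. Then $X_{1:n}\le_{st}Y_{1:n^*}$ whenever
\[
n_2\ge n_2^*,\qquad\lambda_2\ge\mu_2,\qquad n_2\lambda_2+m\min\{\lambda_1,\mu_1\}\ge n_1^*\mu_1+n_2^*\mu_2 .
\]
If one of these three inequalities fails, the conclusion is false for some samples of independent variables satisfying the hypotheses.
\item[\textup{(ii)}] Let $\psi_1=\psi_2$, and let the distribution functions $\bar F_1(1/x)$ and $\bar F_2(1/x)$ satisfy the hypotheses of Theorem \ref{rh}. If $(C_p)$ holds for the parameters $1/\lambda_k$ and $1/\mu_k$, then $X_{1:n}\le_{hr}Y_{1:n^*}$.
\end{itemize}
\end{theorem}

\begin{proof}
The variables $1/X_i$ and $1/Y_i$ satisfy Assumption \ref{A1}, with baselines $\bar F_k(1/x)$ and parameters $1/\lambda_k$, $1/\mu_k$. Their maxima are $1/X_{1:n}$ and $1/Y_{1:n^*}$. The new baselines have reversed hazard rates $x^{-2}r_k(1/x)$, so (i) is Corollary \ref{corst} with $p=-1$. Part (ii) is Theorem \ref{rh}, since $1/Y\le_{rh}1/X$ is equivalent to $X\le_{hr}Y$.
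\end{proof}

Part (i) gives the exact range of sizes and parameters for Theorem 3.10 of \citet{DK}. In particular, $n\ge n^*$ is not needed there. By Example \ref{pareto}, part (ii) applies with $p=-\alpha$ to the common baseline $x^\alpha$, $0<x<1$. The survival copula may be Ali--Mikhail--Haq with $0\le\theta\le1/2$ or Frank with $0<\theta\le2$.

\section{Concluding remarks}

Condition $(C_p)$ describes all group sizes and scale parameters for which the usual stochastic and reversed hazard rate comparisons hold throughout the classes of Theorems \ref{st} and \ref{rh}. A particular pair of baselines may allow more, and Theorem \ref{hr} gives the exact threshold for an individual model only for nested parameters and equal group sizes. Log-concavity of the generator is not needed for the reversed hazard rate order when the baseline has a suitable heavy tail. For light tails it is forced, if the result is to hold for all scale vectors of all lengths. We have proved the necessity of (Q) only in the three cases of Theorem \ref{char}, and we leave open a description of all pairs $(\psi,F)$ with property (P).

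\begin{thebibliography}{99}
\bibitem[Amini-Seresht et~al.(2024)]{AKI} Amini-Seresht, E., Khaledi, B.-E. and Izadkhah, S. (2024). Stochastic comparison of parallel systems with heterogeneous dependent exponential components. \emph{Statist. Probab. Lett.} 215, 110242.
\bibitem[Arab et~al.(2026)]{AHO} Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.
\bibitem[Balakrishnan and Torrado(2016)]{BT} Balakrishnan, N. and Torrado, N. (2016). Comparisons between largest order statistics from multiple-outlier models. \emph{Statistics} 50, 176--189.
\bibitem[Barmalzan et~al.(2023)]{BKHB} Barmalzan, G., Kosari, S., Hosseinzadeh, A. A. and Balakrishnan, N. (2023). Likelihood ratio and dispersive orders of parallel and series systems consisting of dependent multiple-outlier components. \emph{Comm. Statist. Theory Methods} 52, 6695--6715.
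\bibitem[Das and Kayal(2020)]{DK} Das, S. and Kayal, S. (2020). Ordering results of extreme order statistics from multiple-outlier scale models with dependence. arXiv:2012.08257.
\bibitem[Das et~al.(2024)]{DKT} Das, S., Kayal, S. and Torrado, N. (2024). Ordering results between extreme order statistics in models with dependence defined by Archimedean [survival] copulas. \emph{Ricerche di Matematica}.
\bibitem[Dykstra et~al.(1997)]{DKR} Dykstra, R., Kochar, S. C. and Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. \emph{J. Statist. Plann. Inference} 65, 203--211.
\bibitem[Khaledi et~al.(2011)]{KFK} Khaledi, B.-E., Farsinezhad, S. and Kochar, S. C. (2011). Stochastic comparisons of order statistics in the scale model. \emph{J. Statist. Plann. Inference} 141, 276--286.
\bibitem[Kochar and Torrado(2015)]{KT} Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. arXiv:1506.03258.
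\bibitem[Li et~al.(2016)]{LFL} Li, C., Fang, R. and Li, X. (2016). Stochastic comparisons of order statistics from scaled and interdependent random variables. \emph{Metrika} 79, 553--578.
\bibitem[Li and Fang(2015)]{LF} Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{J. Multivariate Anal.} 133, 304--320.
\bibitem[Marshall et~al.(2011)]{MOA} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
\bibitem[Masoumifard(2019)]{Mas} Masoumifard, K. (2019). Equivalence of the hazard rate and usual stochastic orders for parallel systems. arXiv:1912.00798.
\bibitem[McNeil and Ne\v{s}lehov\'a(2009)]{MN} McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.
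\bibitem[Navarro et~al.(2018)]{NTA} Navarro, J., Torrado, N. and del \'Aguila, Y. (2018). Comparisons between largest order statistics from multiple-outlier models with dependence. \emph{Methodol. Comput. Appl. Probab.} 20, 411--433.
\bibitem[Torrado(2017)]{Tor17} Torrado, N. (2017). Stochastic comparisons between extreme order statistics from scale models. \emph{Statistics} 51, 1359--1376.
\bibitem[Torrado(2026)]{Tor26} Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\bibitem[Zhao and Balakrishnan(2012)]{ZB} Zhao, P. and Balakrishnan, N. (2012). Stochastic comparisons of largest order statistics from multiple-outlier exponential models. \emph{Probab. Engrg. Inform. Sci.} 26, 159--182.
\end{thebibliography}

\end{document}
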